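\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bi}[1]{\textbf{\textit{#1}}}

\title[Small Worlds Are Large Clusters]{Small Worlds Are Large Clusters:\\ The Limits of Inference with a Markov Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies inference on a common mean from one realization of a Markov random field whose graph is known and whose interactions are unknown and heterogeneous. The field is weakly dependent, in the sense of a bounded multiplier, summable cumulants and a nondegenerate covariance matrix. We show that one number determines what is possible: the largest share of units that stay within a bounded distance of each other when a vanishing share of units is deleted. First, the mean can be consistently $\sqrt n$-discriminated without knowledge of the weak dependence constants if and only if this share is below one. Second, the long run variance is consistently estimable if and only if the share is zero, and we determine its minimax error on every graph up to constants in the exponent. The first impossibility result uses Ising models with interactions of both signs. The second holds already for Gaussian or Ising models with weak positive interactions. In particular, both tasks are impossible on good expanders of degree $n^a$, however small $a>0$ is, although the central limit theorem holds.

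\medskip
\noindent\textsc{Key words.} Markov Graph; Consistent Discrimination; Long Run Variance; Network Dependence; Small Worlds; Minimax Lower Bounds
\end{abstract}
\maketitle

\section{Introduction}

A standard error rests on some knowledge of how observations depend on each other. With network data, this knowledge often concerns who interacts directly with whom. Two units without a link may still be correlated through intermediaries, but they are independent once the other outcomes are held fixed. The network is then a Markov graph for the data. Examples include the conditional autoregressions of Besag (1974) and the stationary distributions of the social interaction models of Blume (1993). It is natural to ask for which networks this knowledge is enough to do inference on a mean.

The literature offers sufficient conditions of two kinds. One kind restricts the interactions, for example to a parametric family or a family of small metric entropy, so that they can be estimated from one realization (Chatterjee, 2007; Dagan et al., 2021; Tchetgen Tchetgen et al., 2021). The other kind restricts the network. Kojevnikov, Marmer and Song (2021) prove the consistency of a network HAC (heteroskedasticity and autocorrelation consistent) estimator when dependence decays fast relative to the growth of neighborhoods. Leung (2023) justifies cluster-robust methods when the network has clusters of low conductance. These results concern particular procedures. They do not say whether some other procedure succeeds when their conditions fail.

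Kojevnikov and Song (2023), hereafter KS, asked this question for cluster dependence. They showed that the mean cannot be consistently discriminated with one cluster, that two large clusters suffice under a central limit theorem, and that one large cluster rules out consistent estimation of the long run variance. They left other forms of dependence open, naming Markov graphs among them. This paper answers both of their questions for every sequence of Markov graphs, within a model of weakly dependent fields. The model requires a bounded multiplier, summable cumulants and a covariance matrix bounded from below, and it allows the interactions to differ from link to link.

The role of a large cluster is taken by a \emph{small world}: a nonnegligible share of units within a bounded distance of each other that cannot be broken up by deleting a few units. Let $b^*\in[0,1]$ be the asymptotic share of the largest small world, as defined in (\ref{bstar}) below. Our first result is that the mean can be consistently $\sqrt n$-discriminated, by a test that does not use the weak dependence constants, if and only if $b^*<1$. Our second result is that the long run variance is consistently estimable if and only if $b^*=0$. The latter follows from finite sample bounds valid on every graph. Up to constants, the number of digits of the long run variance that can be learned equals a robust version of the number of degrees of separation in the network.

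These conditions are quite different from sparsity. On a good expander of degree $d_n$, both tasks are feasible if $d_n=n^{o(1)}$, and neither is feasible otherwise. If the same network were known to be a dependency graph, $d_n=o(n)$ would suffice. Even for a fixed degree $d$, the minimax error for the long run variance is $n^{-\Theta(1/\log d)}$.

The main work is in the impossibility results. Such results have a long history (Bahadur and Savage, 1956; P\"otscher, 2002). Recent ones for variance estimation are driven by heterogeneous means (Yap, 2026; Park and Kwon, 2026), whereas our mean is common. Bhattacharya and Mukherjee (2018) show that the interaction parameter of an Ising model cannot be estimated on dense graphs at high temperature. The argument of KS adds a weak Gaussian common shock to a cluster. The resulting precision matrix has no zeros within the cluster, so that argument needs a clique of size proportional to $n$. Our graphs may have only $n^{1+a}$ edges and no triangles, and correlation across their edges is easy to detect. We instead transmit dependence along many short disjoint paths, which are randomized so that the intermediaries do not give the transmission away. For the mean, we show that when $b^*=1$, a mixture of Ising models on small disjoint subtrees of the graph can imitate in total variation a common shock of any fixed size on the $n^{-1/2}$ scale. Tools borrowed from elsewhere are credited where they are used.

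The paper proceeds as follows. Section 2 introduces the model and the graph quantities. Section 3 treats the discrimination of the mean, and Section 4 the estimation of the long run variance. Section 5 applies the results to specific networks, and Section 6 concludes. All proofs are in the appendix.

\section{Markov Dependence}

\subsection{The Model}

Let $G$ be a simple undirected graph on $N=\{1,\dots,n\}$. We observe $G$ and one random vector $X=(X_i)_{i\in N}$ with law $P$. Throughout, the support of $P$ is $\mathcal X^n$ for some closed $\mathcal X\subset\mathbf R$, all moments are finite, and $\E X_i=\mu$ for all $i$. For $A\subset N$, write $X_A=(X_i)_{i\in A}$, let $P_A$ be its law, and let $\overline X_A$ be the average of its entries. The long run variance is $\sigma_{LR}^2=n\Var(\overline X_N)$. For two laws on a Euclidean space, $W$ denotes the infimum of $\E\|Y-Y'\|_1$ over their couplings $(Y,Y')$.

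\begin{definition}
Let $\kappa=(\kappa_1,\kappa_2,\dots)$ be a sequence of constants in $[1,\infty)$. The model $\PP(G,\kappa)$ consists of the laws $P$ that satisfy the following conditions.
\begin{itemize}
\item[(M)] $G$ is a \bi{Markov graph} for $P$: $X_A$ and $X_B$ are independent given $X_C$ whenever $A,B,C$ are disjoint and every path from $A$ to $B$ meets $C$.
\item[(W1)] For each $\Lambda\subset N$, the law of $X$ given $X_\Lambda=x$ has a version $P^x$ such that
\[
W(P^x,P^y)\le\kappa_1\|x-y\|_1\quad\text{for all }x,y\in\mathcal X^\Lambda .
\]
\item[(W2)] The eigenvalues of $\Var(X)$ are at least $1/\kappa_1$, and for each $r\ge2$,
\[
\max_{i_1}\sum_{i_2,\dots,i_r}|\cum(X_{i_1},\dots,X_{i_r})|\le\kappa_r .
\]
\end{itemize}
\end{definition}

Condition (W1) bounds the \bi{multiplier}: a unit change in one outcome moves all outcomes by at most $\kappa_1$ in total, whatever else is held fixed. For binary outcomes it is the coupling independence of Chen and Zhang (2023), and it follows from a contraction condition of the type introduced by Dobrushin (1970). Condition (W2) is the cumulant condition of Brillinger (1975) together with nondegeneracy. It implies that $1/\kappa_1\le\sigma_{LR}^2\le\kappa_2$, and that the $r$-th cumulant of $\sqrt n(\overline X_N-\mu)$ is $O(n^{1-r/2})$. Hence, for any graphs $G_n$ and along any $P_n\in\PP(G_n,\kappa)$,
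\[
\sqrt n(\overline X_N-\mu)/\sigma_{LR}\to_d\mathcal N(0,1).
\]

Our impossibility results use only very simple members of the model. Let $B(\mu)$ be the law on $\{-1,1\}$ with mean $\mu$.

\emph{Forest laws.} For $s\ge1$ and $\beta>0$, let $\mathcal F(G,s,\beta)$ be the set of laws on $\{-1,1\}^n$ proportional to $\exp(\sum_{ij\in E}\beta_{ij}x_ix_j)$, where $\beta_{ij}\in\{-\beta,\beta\}$ and $E$ is a forest in $G$ whose components have at most $s$ vertices. These laws have mean zero.

\emph{Path laws.} Fix $\rho\in(0,1/3]$ and choose vertex-disjoint paths in $G$, allowing single vertices. Along each path, let $X$ be a stationary Markov chain with mean zero and first order autocorrelation $\rho$. Different paths and the remaining coordinates are mutually independent. In a \emph{binary} path law, every marginal is $B(0)$. In a \emph{Gaussian} path law, $X$ is centered and jointly normal, with variance $1/2$ on the paths and $1$ elsewhere. Let $\PP_B(G,\rho)$ consist of the binary path laws and the laws $B(\mu)^{\otimes n}$, $|\mu|\le1/2$. Let $\PP_{\mathcal N}(G,\rho)$ consist of the Gaussian path laws and the laws $\mathcal N(0,vI_n)$, $v\in[1/2,1]$.

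\begin{lemma}\label{member}
(i) There is a universal sequence $\kappa^\circ$ such that $\PP_B(G,\rho)\cup\PP_{\mathcal N}(G,\rho)\subset\PP(G,\kappa^\circ)$ for all $G$ and $\rho\in(0,1/3]$.

(ii) For each $(s,\beta)$, there is $\kappa$ such that $\mathcal F(G,s,\beta)\subset\PP(G,\kappa)$ for all $G$.
\end{lemma}

\subsection{Small Worlds}

For $S\subset N$, let $G-S$ be the graph obtained by deleting $S$, and let $d_S$ be the shortest path distance in $G-S$, which may be infinite. For an integer $k\ge0$ and $\delta\in(0,1]$, define
\[
b_G(k,\delta)=\min_{|S|\le\delta n}\ \max_{i\notin S}\ \frac{|\{j\notin S:d_S(i,j)\le k\}|}{n},
\]
where an empty maximum is zero. This is the share of the largest ball of radius $k$ after the best deletion of a share $\delta$ of the units. It is nondecreasing in $k$ and nonincreasing in $\delta$. For a sequence of graphs $G_n$ on $n$ vertices, the \bi{share of the largest small world} is
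\begin{equation}\label{bstar}
b^*=\sup_{k\ge1,\ \delta>0}\ \limsup_{n\to\infty}\,b_{G_n}(k,\delta).
\end{equation}
Without deletions, the condition $b^*=0$ would be the residuality of Ne\v{s}et\v{r}il and Ossona de Mendez (2016). For a single graph, the \bi{robust degree of separation} is
\[
k^*(G)=\max\{k\ge0:b_G(k,2^{-k})\le2^{-k}\}.
\]
It lies between $0$ and $\log_2n$. By the monotonicity of $b_G$,
\begin{equation}\label{equiv}
b^*=0\quad\text{if and only if}\quad k^*(G_n)\to\infty .
\end{equation}

\section{Consistent Discrimination of the Mean}

We use the notion of $\sqrt n$-discrimination of KS. As they observe, the problem is trivial when an upper bound for $\sigma_{LR}^2$ is known. We therefore require one sequence of tests to work for every $\kappa$.

\begin{definition}
The mean is \bi{consistently $\sqrt n$-discriminated at level $\alpha$} on $(G_n)$ if there are possibly randomized tests $\varphi_n$ such that, for every $\kappa$ and along every sequence $P_n\in\PP(G_n,\kappa)$, we have $\limsup_n\E\varphi_n\le\alpha$ if $\mu=0$ for all $n$, and $\E\varphi_n\to1$ if $\sqrt n\mu/\sigma_{LR}\to\infty$.
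\end{definition}

\begin{theorem}\label{mean}
Let $(G_n)$ be any sequence of graphs and let $\alpha\in(0,1/2)$. The mean is consistently $\sqrt n$-discriminated at level $\alpha$ if and only if $b^*<1$.

Moreover, suppose that $b^*=1$ and that, for each fixed $(s,\beta)$, the tests $\varphi_n$ satisfy $\limsup_n\E\varphi_n\le\alpha$ along every sequence in $\mathcal F(G_n,s,\beta)$. Then there are $\mu_n\in(0,1/2]$ with $\sqrt n\mu_n\to\infty$ such that $\liminf_n\E\varphi_n\le2\alpha$ under $B(\mu_n)^{\otimes n}$.
\end{theorem}

Thus, when $b^*=1$, power is lost even against i.i.d.\ alternatives. The null laws responsible for the loss split into independent blocks of bounded size.

When $b^*<1$, the test is built as follows. After deleting $o(n)$ units, we find either two large sets with no edge between them, or one large set in which all balls of slowly growing radius are negligible. In the first case we compare the two subsample means, in the spirit of Ibragimov and M\"uller (2010) and KS. In the second case we use a HAC $t$-test on that set.

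For necessity, we show that a small world contains a nearly uniformly distributed random set of size proportional to $n$ with a strong routing property: however this set is split into groups, the groups can be connected by small vertex-disjoint trees. We let each tree carry one shock to the members of its group, and we randomize the signs of the interactions so that the other vertices of the tree look like pure noise. Since every grouping can be routed, the grouping can be drawn uniformly. Many small shocks then become indistinguishable from one common shock.

\section{Consistent Estimation of Variance}

Following KS, we call $\sigma_{LR}^2$ \bi{consistently estimable} in a sequence of models if some estimator has error $o_P(1)$ along every sequence of laws in these models. Let $k^*=k^*(G)$, let $S$ attain the minimum in $b_G(k^*,2^{-k^*})$, and define
\begin{equation}\label{hac}
\hat\sigma_{LR}^2=\frac1n\sum_{i,j\notin S:\ d_S(i,j)\le k^*}(X_i-\overline X_N)(X_j-\overline X_N).
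\end{equation}
This is a network HAC estimator in which distances are measured after the deletion of $S$. It does not depend on $\kappa$.

\begin{theorem}\label{var}
Let $G$ be any graph.

(i) For each $\kappa$, there are $c,C>0$ depending only on $\kappa$ such that
\[
\sup_{P\in\PP(G,\kappa)}\E|\hat\sigma_{LR}^2-\sigma_{LR}^2|\le C\,2^{-ck^*(G)}.
\]

(ii) For each $\rho\in(0,1/3]$, there is $C_\rho$ depending only on $\rho$ such that, for $\PP=\PP_B(G,\rho)$ and for $\PP=\PP_{\mathcal N}(G,\rho)$, every estimator $\tilde\sigma^2$ satisfies
\[
\sup_{P\in\PP}P\left\{|\tilde\sigma^2-\sigma_{LR}^2|\ge2^{-C_\rho(k^*(G)+1)}\right\}\ge\frac14 .
\]
\end{theorem}

Combining the theorem with Lemma \ref{member} and (\ref{equiv}) gives the following characterization.

\begin{corollary}\label{varcor}
Suppose that $\kappa_r\ge\kappa_r^\circ$ for all $r$. Then $\sigma_{LR}^2$ is consistently estimable in $\PP(G_n,\kappa)$ if and only if $b^*=0$. The same holds in every submodel that contains $\PP_B(G_n,\rho)$ or $\PP_{\mathcal N}(G_n,\rho)$ for some fixed $\rho\in(0,1/3]$.
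\end{corollary}

Hence (\ref{hac}) is consistent whenever any estimator is. The impossibility persists when the researcher knows that the data are Gaussian, that all interactions are positive and weak, and that each unit interacts with at most two of its neighbors.

To prove the lower bound, we draw a random family of short disjoint paths whose endpoints are spread over a small world. Under one prior, the edges of each path are switched on by independent fair coins. Under the other, the number of edges switched off is conditioned to be even. The two priors agree on every proper subpath, but they give different covariances between the endpoints. This difference is spread over too many possible pairs to be detected, yet it adds up to a change in $\sigma_{LR}^2$.

\section{Implications}

\subsection{Clusters and Planar Networks}

Cluster dependence corresponds to a Markov graph that is a disjoint union of cliques, of sizes $n_1,n_2,\dots$ say. For $k\ge1$, $b_G(k,\delta)$ is within $\delta$ of $\max_mn_m/n$, so that $b^*=\limsup_n\max_mn_m/n$. The condition $b^*=0$ then reduces to the condition $\sum_m(n_m/n)^2\to0$ of KS. Theorem \ref{mean} says that, under (W1) and (W2), $\sqrt n$-discrimination is possible exactly when the share of the largest cluster stays away from one.

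Short distances alone do no harm. A star has diameter two, but deleting its center shows that $b^*=0$. More generally, one can delete $\delta n$ vertices from a planar graph and leave components of size $O(\delta^{-2})$ (Lipton and Tarjan, 1980). Hence $k^*(G)\ge\frac13\log_2n-O(1)$, and (\ref{hac}) converges at a polynomial rate on all planar networks, whatever their degrees.

\subsection{Social Interactions on Expanders}

Call a $d$-regular graph a \bi{good expander} if $d\ge256$ and all eigenvalues of its adjacency matrix except the largest are at most $d^{3/4}$ in absolute value. The nonbipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak (1988) give examples, both with fixed and with polynomially growing degrees.

\begin{corollary}\label{exp}
Let $G_n$ be good expanders of degree $d_n$, and suppose that $\kappa_r\ge\kappa_r^\circ$ for all $r$.

(i) If $\log d_n/\log n\to0$, then $b^*=0$. Otherwise, $b^*=1$.

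(ii) There are $c,C>0$ depending only on $\kappa$ such that
\[
n^{-C/\log d_n}\le\inf_{\tilde\sigma^2}\sup_{P\in\PP(G_n,\kappa)}\E|\tilde\sigma^2-\sigma_{LR}^2|\le Cn^{-c/\log d_n}.
\]
\end{corollary}

If $G_n$ were a dependency graph instead, then under (W2), Lemma \ref{quad} below would give the error $O(\sqrt{d_n/n})$. Whether a missing link means independence or only conditional independence is therefore of first order importance.

For an illustration, suppose that binary choices follow the stationary distribution of logit best responses with symmetric pairwise payoffs (Blume, 1993). This is an Ising model on the network. Suppose that the network is a good expander of degree $n^a$ and that the payoffs may differ across links in an unknown way. Consider a confidence interval for $\mu$ with asymptotic coverage of at least $95\%$ along all sequences of Ising models in $\PP(G_n,\kappa)$, for each $\kappa$. Its length cannot be $O_P(n^{-1/2})$ along all sequences $B(\mu_n)^{\otimes n}$, $|\mu_n|\le1/2$. Otherwise, rejecting when the interval excludes zero would give asymptotic power of at least $0.95$ against the alternatives of Theorem \ref{mean}, which bounds that power by $0.10$.

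\section{Conclusion}

For weakly dependent Markov fields, we have characterized the graphs on which the mean can be consistently $\sqrt n$-discriminated and those on which the long run variance can be consistently estimated. In both cases, the share of the largest small world takes the place of the share of the largest cluster.

Three questions remain. The necessity part of Theorem \ref{mean} uses binary outcomes and interactions of both signs, and we have not proved it for Gaussian fields or for positive interactions. The constants in the exponents of Theorem \ref{var} do not match. Finally, we have not studied how to compute the best set to delete, although Lemmas \ref{cov} and \ref{quad} give an error bound for any choice of this set.

\section{Appendix: Mathematical Proofs}

\subsection{Preliminary Results}

In this subsection, $c$ and $C$ are positive constants that depend only on $\kappa$.

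\begin{proof}[Proof of Lemma \ref{member}]
All the laws have positive densities that factorize over the vertices and edges of $G$, so (M) holds.

(i) The claim is clear for the i.i.d.\ laws, so consider a path law. The conditional law of $X_i$ given the other coordinates depends on at most two of them, and it is $\rho$-Lipschitz in each with respect to $W$. Indeed, the Gaussian regression coefficients are $\rho$ or $\rho/(1+\rho^2)$. In the binary case, $|\tanh(h+\beta)-\tanh(h-\beta)|\le2\rho$ for all $h$ when $\tanh\beta=\rho$.

Couple $P^x$ and $P^y$ by a translation in the Gaussian case, and by a stationary law of two optimally coupled Gibbs samplers in the binary case. For $i\notin\Lambda$, the quantity $e_i=\E|X_i-X_i'|$ is then at most $\rho$ times the sum of $e_j$ over the path neighbors $j$ of $i$. Hence $\|e\|_1\le\|x-y\|_1+\frac23\|e\|_1$, which gives (W1) with constant $3$.

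The correlation matrix of each chain has eigenvalues between $(1-\rho)/(1+\rho)\ge1/2$ and $(1+\rho)/(1-\rho)\le2$. So the eigenvalues of $\Var(X)$ are at least $1/4$. Covariances decay geometrically along paths, cumulants across different paths vanish, and so do Gaussian cumulants of order above two.

Now take $r$ indices on one binary path, and let $g$ be the largest gap between consecutive ones. Making the two sides of this gap independent changes each joint moment by at most $2\rho^g$ and makes the cumulant zero. Hence the cumulant is $O(3^{-g})$, with a constant depending only on $r$. At most $(2rg+1)^{r-1}$ tuples have a given first index and largest gap $g$. Summing over $g$ gives (W2).

(ii) The components are independent and have at most $s$ vertices, so (W1) holds with constant $s$. Only finitely many laws can occur on a component, and each has full support. This gives (W2).
\end{proof}

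The next lemma adapts the averaging argument of Chen et al.\ (2024, Theorem 12) to our setting.

\begin{lemma}\label{decay}
Let $P\in\PP(G,\kappa)$, $S\subset\Lambda$ and $v\in\Lambda\setminus S$, and let $x,y\in\mathcal X^\Lambda$ differ only at $v$. Put $O_r=\{i\notin S:d_S(v,i)>r\}$ and $r_0=\lceil2\kappa_1\rceil$. Then, for every integer $r\ge0$,
\[
W(P^x_{O_r},P^y_{O_r})\le\kappa_12^{-\lfloor r/r_0\rfloor}|x_v-y_v|.
\]
\end{lemma}

\begin{proof}
Let $R_\ell=\{i\notin S:d_S(v,i)=\ell\}$ and $w_\ell=W(P^x_{R_\ell},P^y_{R_\ell})$, so that $w_0=|x_v-y_v|$. We claim that
\begin{equation}\label{step}
W(P^x_{O_\ell},P^y_{O_\ell})\le\kappa_1w_\ell .
\end{equation}
For $\ell=0$ this follows from (W1). For $\ell\ge1$, the set $\Lambda'=(\Lambda\setminus\{v\})\cup R_\ell$ separates $v$ from $O_\ell\setminus\Lambda'$. By (M),
\[
P^x_{O_\ell}=\int P^z_{O_\ell}\,P^x_{\Lambda'}(dz)
\]
for almost every $x$. Both sides are continuous in $x$ and $X_\Lambda$ has support $\mathcal X^\Lambda$, so the identity holds for every $x$. The coordinates in $\Lambda\setminus\{v\}$ equal the same constants under $P^x$ and $P^y$. Hence $W(P^x_{\Lambda'},P^y_{\Lambda'})=w_\ell$, and (W1) applied to $\Lambda'$ gives (\ref{step}).

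The sets $R_{\ell+1},\dots,R_{\ell+r_0}$ are disjoint subsets of $O_\ell$. So (\ref{step}) gives $\sum_{j=1}^{r_0}w_{\ell+j}\le\kappa_1w_\ell$, and one of these terms is at most $w_\ell/2$. Iterating, we find $\ell\le r$ with $w_\ell\le2^{-\lfloor r/r_0\rfloor}w_0$. Since $O_r\subset O_\ell$, the lemma follows from (\ref{step}).
\end{proof}

\begin{lemma}\label{cov}
Let $P\in\PP(G,\kappa)$, $S\subset N$, $k\ge0$ and $H=\{(i,j)\in(N\setminus S)^2:d_S(i,j)\le k\}$. Then
\[
\sum_{(i,j)\notin H}|\Cov(X_i,X_j)|\le C(|S|+n2^{-ck}).
\]
\end{lemma}

\begin{proof}
The pairs with a member in $S$ contribute at most $2\kappa_2|S|$. For the other pairs, relabel the units so that $S$ comes first. Let $\mathcal G_v=\sigma(X_1,\dots,X_v)$ and $D_v=\E[X\mid\mathcal G_v]-\E[X\mid\mathcal G_{v-1}]$, so that
\[
\Cov(X_i,X_j)=\sum_v\E[D_{v,i}D_{v,j}].
\]
Let $\xi_v=\int|X_v-y|\,P(X_v\in dy\mid\mathcal G_{v-1})$. Then $\E\xi_v^2\le2\Var(X_v)\le2\kappa_2$.

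The vector $D_v$ is an average over $y$ of differences of two conditional means, whose conditioning values on $\{1,\dots,v\}$ differ only at $v$. Hence $\|D_v\|_1\le\kappa_1\xi_v$ by (W1), and each $v\in S$ contributes at most $2\kappa_1^2\kappa_2$ to the sum over all pairs.

For $v\notin S$ and $r=\lfloor k/2\rfloor$, Lemma \ref{decay} gives $\sum_{i\in O_r}|D_{v,i}|\le C2^{-ck}\xi_v$. If $i,j\notin S$ and $d_S(i,j)>k$, then $i$ or $j$ lies in $O_r$. So each $v\notin S$ contributes at most $C2^{-ck}$ to the sum over these pairs.
\end{proof}

\begin{lemma}\label{quad}
Suppose that (W2) holds. Let $A\subset N$ be nonempty, let $H\subset A^2$ be symmetric, and put $\hat\sigma^2(A,H)=|A|^{-1}\sum_{(i,j)\in H}(X_i-\overline X_A)(X_j-\overline X_A)$. Then
\[
\E\left|\hat\sigma^2(A,H)-|A|\Var(\overline X_A)\right|\le\frac{C\sqrt{|H|}}{|A|}+\frac1{|A|}\sum_{(i,j)\in A^2\setminus H}|\Cov(X_i,X_j)|.
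\]
\end{lemma}

\begin{proof}
Identify $H$ with its indicator matrix. Let $Y=X_A-\mu\mathbf 1$ and $\Sigma=\Var(Y)$, whose operator norm is at most $\kappa_2$. We have
\[
|A|\hat\sigma^2(A,H)=Y^\top HY-2\overline Y\,\mathbf 1^\top HY+\overline Y^2|H|.
\]
The first term has mean $\sum_{(i,j)\in H}\Sigma_{ij}$ and variance
\[
2\tr(H\Sigma H\Sigma)+\sum_{(i,j),(i',j')\in H}\cum(X_i,X_j,X_{i'},X_{j'})\le(2\kappa_2^2+\kappa_4)|H|.
\]
Next, $\E\overline Y^2\le\kappa_2/|A|$ and $\E(\mathbf 1^\top HY)^2\le\kappa_2\|H\mathbf 1\|_2^2\le\kappa_2|A||H|$. Since $|H|\le|A|^2$, the expected absolute values of the other two terms sum to at most $3\kappa_2\sqrt{|H|}$.
\end{proof}

\subsection{Consistent Discrimination of the Mean}

\begin{proof}[Proof of sufficiency in Theorem \ref{mean}]
Choose $\eta\in(0,1/5]$ with $b^*<1-4\eta$. By a diagonal argument, there are integers $m=m_n\to\infty$ and sets $S_n$ with $|S_n|\le n/m$ such that, for large $n$, every ball of radius $2m^2$ in $G_n-S_n$ has at most $(1-4\eta)n$ vertices.

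Start with $U=N\setminus S_n$. Suppose that the subgraph induced by $U$ has a ball of radius $m$ with more than $n/m$ vertices. One of the concentric spheres of radii $m+1,\dots,m+m^2$ in this subgraph has at most $n/m^2$ vertices. Delete that sphere, call the ball strictly inside it a block, and remove both from $U$. Repeat as long as possible. There are at most $m$ rounds, so the set $S'$ of all deleted vertices, including $S_n$, has $|S'|\le2n/m$.

The set $N\setminus S'$ is now partitioned into the blocks and the final set $U$, with no edges between different parts. Each block has at most $(1-4\eta)n$ vertices, and each ball of radius $m$ in $U$ has at most $n/m$ vertices. The test depends on which of two cases occurs at $n$, and we may treat the two subsequences separately. Under the alternatives, $\sqrt n\mu\to\infty$ because $\sigma_{LR}^2\ge1/\kappa_1$.

\emph{Case 1: $|U|\ge\eta n$.} Let $H=\{(i,j)\in U^2:d_{S'}(i,j)\le m\}$, so that $|H|\le n^2/m$. By Lemmas \ref{cov} and \ref{quad}, $\hat\sigma^2(U,H)-|U|\Var(\overline X_U)=o_P(1)$. By (W2), $|U|\Var(\overline X_U)\in[1/\kappa_1,\kappa_2]$ and the standardized $\overline X_U$ is asymptotically normal. Reject when $\sqrt{|U|}\,\overline X_U>z_{1-\alpha}|\hat\sigma^2(U,H)|^{1/2}$, where $z_{1-\alpha}$ is the standard normal quantile. The rejection probability tends to $\alpha$ under the null and to one under the alternatives.

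\emph{Case 2: $|U|<\eta n$.} For large $n$, the blocks cover at least $(1-2\eta)n$ vertices. If some block has at least $\eta n$ vertices, call it $A_1$. Otherwise, let $A_1$ be a union of blocks with size in $[\eta n,2\eta n]$. In either case, the union $A_2$ of the other blocks has at least $\eta n$ vertices. Reject when
\[
\overline X_{A_1}>0,\qquad\overline X_{A_2}>0\qquad\text{and}\qquad|\log(\overline X_{A_1}/\overline X_{A_2})|<2\pi\alpha .
\]
Under the alternatives, $\overline X_{A_j}/\mu\to_p1$ for $j=1,2$, so the power tends to one.

Under the null, $n\Var(\overline X_{A_j})\in[1/\kappa_1,\kappa_2/\eta]$. Lemma \ref{cov} with $S=S'$ and $k\to\infty$ gives $n\Cov(\overline X_{A_1},\overline X_{A_2})\to0$. The joint cumulants of $\sqrt n(\overline X_{A_1},\overline X_{A_2})$ of order $r\ge3$ are $O(n^{1-r/2})$. Hence every subsequential limit of this vector is a pair $(Z_1,Z_2)$ of independent, centered, nondegenerate normal variables. The density of $\log|Z_1/Z_2|$ is a translate of $1/(\pi\cosh t)$, which is at most $1/\pi$. The limiting rejection probability is thus at most $\frac14\cdot4\pi\alpha/\pi=\alpha$.
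\end{proof}

We turn to necessity. Call $T\subset N$ \bi{$L$-linkable} if, for any disjoint subsets $g_1,\dots,g_h$ of $T$ with at least two elements each, $G$ contains vertex-disjoint trees such that the $l$-th tree contains $g_l$ and has at most $2L|g_l|$ vertices.

The next proof combines routing through a random intermediate vertex (Valiant and Brebner, 1981) with the local lemma, which Broder, Frieze and Upfal (1999) used to find disjoint paths in expanders. We need the local lemma in the following form. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that, for each event, the probabilities of the events that share a variable with it, itself included, sum to at most $1/4$. Then with positive probability none of the events occurs. This is Lemma 5.1.1 of Alon and Spencer (2016), with weights equal to twice the probabilities.

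\begin{lemma}\label{link}
Let $\epsilon\in(0,1/50)$, $\delta\in(0,1]$, $k\ge1$ and $L=2k+1$. There is $\theta\in(0,1)$ such that the following holds for all large $n$ and all $G$ with $b_G(k,\delta)>1-\epsilon$. If $T_0$ contains each vertex independently with probability $\theta$, then with probability at least $1/3$ it has an $L$-linkable subset of size at least $(1-25\epsilon)\theta n$.
\end{lemma}

\begin{proof}
\emph{Step 1: A flow with bounded congestion.} Run $J=\lfloor\delta n/L\rfloor\ge\delta n/(2L)$ rounds. In each round, draw $(i,z)$ uniformly from $N^2$, independently of the past. If there is a path from $i$ to $z$ with at most $L$ vertices that avoids the paths selected so far, select one such path, oriented from $i$ to $z$. At most $\delta n$ vertices are ever used, so the unused part of the graph has a ball of radius $k$ with more than $(1-\epsilon)n$ vertices. Hence each round succeeds with probability at least $1-2\epsilon$.

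For a path $p$ starting at $i$, let $\nu_i(p)$ be $n/J$ times the probability that $p$ is selected in some round. Write $|\nu_i|$ for the total mass of $\nu_i$. For all $i,z,v$,
\begin{equation}\label{flow}
\nu_i(p\text{ ends at }z)\le\frac1n,\qquad\sum_j|\nu_j|\ge(1-2\epsilon)n,\qquad\sum_j\nu_j(p\ni v)\le K:=\frac{2L}{\delta}.
\end{equation}
The last bound holds because $v$ lies on at most one selected path. The first implies $|\nu_i|\le1$.

\emph{Step 2: Thinning.} Let $\eta=1/(64L)$ and $\theta=\epsilon\eta/(LK)$. Call $v$ \emph{crowded for $i$} if
\[
\sum_{j\in T_0\setminus\{i\}}\nu_j(p\ni v)>\eta .
\]
By Markov's inequality, this has probability at most $\theta K/\eta=\epsilon/L$. Let $\nu_i'$ be the restriction of $\nu_i$ to the paths with no vertex crowded for $i$. Then $\nu_i'$ is independent of the event $\{i\in T_0\}$, and $\E(1-|\nu_i'|)\le1-|\nu_i|+\epsilon$.

Let $T_1=\{i\in T_0:|\nu_i'|\ge3/4\}$. By Markov's inequality and (\ref{flow}), $\E|T_0\setminus T_1|\le12\epsilon\theta n$. So $|T_0\setminus T_1|\le24\epsilon\theta n$ with probability at least $1/2$, while $|T_0|\ge(1-\epsilon)\theta n$ with probability tending to one. It remains to show that $T_1$ is always $L$-linkable.

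\emph{Step 3: Routing.} Fix $T_0$ and the groups $g_1,\dots,g_h\subset T_1$. Order each group, and call each pair of consecutive members a link. Each vertex belongs to at most two links. Let $a_i(z)=\nu_i'(p\text{ ends at }z)\le1/n$. For a link $(i,j)$,
\[
\sum_z\min\{a_i(z),a_j(z)\}\ge\sum_z\big(a_i(z)+a_j(z)-1/n\big)\ge1/2 .
\]
Independently across links, draw $z$ with probability proportional to this minimum. Then draw one path from $\nu_i'$ and one from $\nu_j'$, each conditioned to end at $z$. The marginal laws of these paths are bounded by $2\nu_i$ and $2\nu_j$. Their union, the route of the link, is connected, contains $i$ and $j$, and has at most $2L$ vertices.

For links $e$ and $e'$ in different groups, let $A_{e,e'}$ be the event that their routes meet. Condition on the route of $e=(i,j)$. Each of its vertices is not crowded for $i$ or not crowded for $j$. Hence the expected number of routes of other groups through that vertex is at most $2\cdot2\eta$. It follows that
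\[
\sum_{e'}P(A_{e,e'})\le8L\eta=1/8 .
\]
So the events that share a link with $A_{e,e'}$ have total probability at most $1/4$. By the local lemma, the routes can be chosen so that those of different groups are disjoint. For each group, take a spanning tree of the union of its routes.
\end{proof}

Below, $\Phi$ is the standard normal law, and an argument of $B(\cdot)$ outside $[-1/2,1/2]$ is replaced by the nearest endpoint.

\begin{lemma}\label{sim}
Suppose that $b^*=1$. For any $V\ge1$ and $\tau>0$, there are $(s,\beta)$ such that, for infinitely many $n$, some mixture of laws in $\mathcal F(G_n,s,\beta)$ is within total variation distance $\tau$ of
\[
\int B\big(z\sqrt{V_n/n}\big)^{\otimes n}\,\Phi(dz),\qquad\text{for some }V_n\in[V/2,2V].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Constants.} Choose $z_0$ with $\Phi\{|z|>z_0\}\le\tau/3$. Then choose $\epsilon\in(0,1/50)$ so that
\begin{equation}\label{eps}
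\exp\left\{2Vz_0^2\big((1-25\epsilon)^{-2}-1\big)\right\}-1\le(\tau/3)^2 .
\end{equation}
Since $b^*=1$, there are $k$ and $\delta$ with $b_{G_n}(k,\delta)>1-\epsilon$ for infinitely many $n$. All limits below are along these $n$. Take $L$ and $\theta$ from Lemma \ref{link}, and put $\theta'=(1-25\epsilon)\theta$. Let $m$ be the least integer such that $u:=(m-1)/4$ satisfies $u\theta'\ge V$. Then $u\theta'\le2V$. Put
\[
s=2Lm,\qquad h=\lfloor\theta'n/m\rfloor,\qquad t=mh,\qquad V_n=ut/n .
\]
For large $n$, $V_n\in[V/2,2V]$.

\emph{Step 2: The prior.} Draw $T_0$ conditionally on the event in Lemma \ref{link}, and select by a fixed rule an $L$-linkable set $T\subset T_0$ with $|T|=t$. Split $T$ uniformly at random into $h$ groups of size $m$, and connect the groups by disjoint trees with at most $s$ vertices each.

It remains to choose the signs of the interactions. Consider one tree, with vertex set $D$ and group $g\subset D$. Let $R$ be the product law on $\{-1,1\}^D$ with means $1/2$ on $g$ and $0$ elsewhere. Every point has $R$-probability at least $4^{-s}$. Let $\Gamma$ be the Ising law on the tree with all interactions equal to $\beta$, conditioned on the value $1$ at a fixed root.

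Regard $\{-1,1\}^D$ as a multiplicative group, and let $\iota$ be the point mass at its identity. As $\beta\to\infty$, $\|\Gamma-\iota\|_1\to0$ uniformly over trees with at most $s$ vertices. Fix $\beta$, depending only on $s$, so large that the convolution inverse $\Gamma^{-1}=\sum_{r\ge0}(\iota-\Gamma)^{*r}$ exists and satisfies $\|\Gamma^{-1}-\iota\|_1\le4^{-s}$. Then $R*\Gamma^{-1}$ is nonnegative and has mass one. Independently across trees, draw $\zeta$ from $R*\Gamma^{-1}$ and set $\beta_{ij}=\beta\zeta_i\zeta_j$ on the edges of the tree. This defines a prior on $\mathcal F(G_n,s,\beta)$.

Given $\zeta$, the vector $X_D$ is distributed as $(\omega\zeta_iY_i)_{i\in D}$, where $\omega\sim B(0)$ and $Y\sim\Gamma$ are independent. After averaging over $\zeta$, the vector $(\zeta_iY_i)_{i\in D}$ has law $R$. Thus, given the groups, the mixture does not depend on the trees. The coordinates outside $T$ are i.i.d.\ $B(0)$ and independent of $X_T$. On the $l$-th group, $X_i=\omega_l\xi_i$, where the $\omega_l\sim B(0)$ and the $\xi_i\sim B(1/2)$ are all independent.

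\emph{Step 3: Group shocks look like one shock on $T$.} Let $\overline P^{\,T}$ be the mixture given $T$ only. For $z\in\mathbf R$, put $a=z\sqrt{u/t}$ and $R^{T,z}=\bigotimes_iB(a1\{i\in T\})$. Under both $\overline P^{\,T}$ and $\int R^{T,z}\Phi(dz)$, the vector $X_T$ is exchangeable and the other coordinates are independent fair signs. So their total variation distance equals that between the two laws of the number of ones in $X_T$, which does not depend on $T$.

Under $\overline P^{\,T}$, this number is a sum of $h$ i.i.d.\ variables with support $\{0,\dots,m\}$, mean $m/2$ and variance $m(1+u)/4$. By the local limit theorem for lattice variables (Petrov, 1975, Chapter VII), its probability at $\lfloor(t+y\sqrt t)/2\rfloor$, multiplied by $\sqrt t/2$, converges to the $\mathcal N(0,1+u)$ density at $y$.

Under $R^{T,z}$, the number is binomial. The same rescaled probability is bounded uniformly in $z$ and converges to the $\mathcal N(z\sqrt u,1)$ density at $y$. Integrating over $z$ gives the $\mathcal N(0,1+u)$ density again. By Scheff\'e's lemma, the total variation distance tends to zero.

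\emph{Step 4: Hiding $T$.} Fix $|z|\le z_0$, and let $\mu=at/n=z\sqrt{V_n/n}$. Let $(T_0',T')$ be an independent copy of $(T_0,T)$. For large $n$, the chi-squared divergence of $\E R^{T,z}$ from $B(\mu)^{\otimes n}$ satisfies
\begin{align*}
1+\chi^2&=\E\prod_i\left(1+\frac{(a1\{i\in T\}-\mu)(a1\{i\in T'\}-\mu)}{1-\mu^2}\right)\\
&\le\E\exp\left\{\frac{a^2(|T\cap T'|-t^2/n)}{1-\mu^2}\right\}.
\end{align*}
The exponent is at most $2z^2u$. Also, $|T\cap T'|/n\le|T_0\cap T_0'|/n\to_p\theta^2$. This convergence survives our conditioning, which is on an event of probability at least $1/9$. Hence the exponent is at most
\[
z^2u(\theta^2-\theta'^2)/\theta'+o_P(1)=z^2u\theta'\big((1-25\epsilon)^{-2}-1\big)+o_P(1).
\]
By (\ref{eps}), $\limsup\chi^2\le(\tau/3)^2$. The total variation distance is at most $\sqrt{\chi^2}/2$, so its upper limit is at most $\tau/6$. Integrate over $z$, bounding the distance by one when $|z|>z_0$, and add the distance from Step 3. The upper limit of the total is at most $\tau/2$.
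\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{mean}]
By Lemma \ref{member}, it suffices to prove the second assertion of the theorem. Its hypothesis implies that $\limsup_n\sup_{\mathcal F(G_n,s,\beta)}\E\varphi_n\le\alpha$ for each $(s,\beta)$. Let $\psi_n(\mu)$ be the rejection probability under $B(\mu)^{\otimes n}$. For $j\ge2$, apply Lemma \ref{sim} with $V=j$ and $\tau=1/j$. We obtain increasing integers $n_j\ge j^6$ and numbers $v_j\in[j/2,2j]$ such that
\[
\int\psi_{n_j}\big(z\sqrt{v_j/n_j}\big)\,\Phi(dz)\le\alpha+2/j .
\]
Hence there is $z_j\in[j^{-1/4},j]$ such that $\mu_{n_j}:=z_j\sqrt{v_j/n_j}\le1/2$ satisfies
\[
\psi_{n_j}(\mu_{n_j})\le\frac{\alpha+2/j}{\Phi([j^{-1/4},j])}\to2\alpha .
\]
Moreover, $\sqrt{n_j}\,\mu_{n_j}\ge j^{1/4}/\sqrt2\to\infty$. For all other $n$, take $\mu_n=n^{-1/4}/2$.
\end{proof}

\subsection{Estimation of the Long Run Variance}

Consider a finite collection of paths in $G$, each with at most $L$ vertices. A \bi{packing} is a set of vertex-disjoint paths from the collection. Given weights $u_p$, define for $U\subset N$
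\[
Z_U=\sum_M\prod_{p\in M}u_p,
\]
where the sum is over the packings contained in $U$, including the empty one. For a path or a packing $F$, $U\setminus F$ denotes $U$ without the vertices of $F$. The following is the standard inductive bound for polymer partition functions (see Dobrushin, 1996), stated for weights in a Banach algebra.

\begin{lemma}\label{ratio}
Let the $u_p$ lie in a commutative Banach algebra with $\|1\|=1$, and suppose that $\sum_{p\ni v}\|u_p\|\le2^{-L}$ for all $v$. Then each $Z_U$ is invertible, and for $v\in U$,
\[
\|Z_U/Z_{U\setminus\{v\}}-1\|\le1/2\qquad\text{and}\qquad\|Z_{U\setminus\{v\}}/Z_U\|\le2 .
\]
\end{lemma}

\begin{proof}
We use induction on $|U|$, starting from $Z_\emptyset=1$. We have
\[
Z_U/Z_{U\setminus\{v\}}-1=\sum_{p:\ v\in p\subset U}u_p\,Z_{U\setminus p}/Z_{U\setminus\{v\}}.
\]
By the induction hypothesis, each ratio on the right is a product of at most $L-1$ factors of norm at most $2$. This gives the first bound. Invertibility and the second bound follow from the Neumann series.
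\end{proof}

\begin{proof}[Proof of Theorem \ref{var}]
(i) The set $H$ of pairs in (\ref{hac}) has $|H|\le2^{-k^*}n^2$, and $|S|\le2^{-k^*}n$. Apply Lemma \ref{quad} with $A=N$, and then Lemma \ref{cov}.

(ii) We treat the binary and Gaussian cases together. Put
\[
k=k^*+1,\qquad\epsilon=2^{-k},\qquad L=2k+1,\qquad\gamma=(\rho/256)^L.
\]
It suffices to prove the bound with threshold $c\gamma/L$ for a universal $c>0$.

Each of the two models contains two i.i.d.\ laws at total variation distance at most $1/2$ whose variances differ by at least a universal multiple of $n^{-1/2}$. One may take means $1/2$ and $1/2-1/(4\sqrt n)$ in the binary case, and variances $1$ and $1-1/(4\sqrt n)$ in the Gaussian case. If $n<576L^2/\gamma^2$, the two-point argument therefore gives the claim. From now on, suppose that $n\ge576L^2/\gamma^2$. In particular, $\epsilon n\ge2L$.

\emph{Step 1: Paths with spread endpoints.} By the definition of $k^*$, after any deletion of at most $\epsilon n$ vertices, there remains a ball of radius $k$ with more than $\epsilon n$ vertices. Run $J=\lfloor\epsilon n/L\rfloor$ rounds. In each round, delete the vertices used so far, take such a ball, draw a uniform pair of distinct vertices from it, and select a shortest path between them in the remaining graph. This path has between $2$ and $L$ vertices.

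Let $\nu(p)$ be the probability that the unoriented path $p$ is selected in some round, and let $\partial p$ be its pair of endpoints. A given pair is drawn in a given round with probability at most $4/(\epsilon n)^2\le1/J^2$. Hence, for all $v,i,j$,
\begin{equation}\label{spread}
\sum_p\nu(p)=J,\qquad\sum_{p\ni v}\nu(p)\le1,\qquad\sum_{p:\ \partial p=\{i,j\}}\nu(p)\le\frac1J .
\end{equation}
We also have $1\le n/J\le2L2^k\le2^{2L-1}$.

\emph{Step 2: Two priors.} Let $a=16^{-L}$ and $w_p=a\nu(p)$. Draw a packing $M$ with probability $w_M/z$, where $w_M=\prod_{p\in M}w_p$ and $z=\sum_Mw_M$. Independently for each $p\in M$, draw a set of inactive edges of $p$. Under the prior $\pi_0$, this set is uniform among all subsets of the edges. Under $\pi_1$, it is uniform among the subsets of even size. Cutting the paths at their inactive edges defines a path law. Under either prior, the states of any proper subset of the edges of $p$ are independent and fair.

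Let $Q$ be $B(0)^{\otimes n}$ or $\mathcal N(0,I_n)$. Given the edge states, the density of $X_p$ with respect to $Q$ is at most $2^L$. In the binary case, it is a product of factors $1+\rho x_ix_j$. In the Gaussian case, the bound holds because the covariance matrix has eigenvalues in $[1/4,1]$. Let $f_p^b$ be the average of this density over the edge states under $\pi_b$, and put $\Delta_p=f_p^1-f_p^0$. Then $|\Delta_p|\le2^L$. Integrating out an endpoint of $p$ removes the dependence on the state of the adjacent edge. Therefore,
\begin{equation}\label{zero}
\int\Delta_p\,Q(dx_i)=0\qquad\text{for each }i\in\partial p .
\end{equation}

Let $Z_U(x)$ be the partition function with weights $u_p=w_pf_p^0(x)$. Then $Z_U\ge1$, it depends only on $x_U$, and $\E_QZ_U\le z$. Write $\Delta_F=\prod_{p\in F}\Delta_p$. Expanding $f_p^1=f_p^0+\Delta_p$, we find that the two mixtures have $Q$-densities
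\[
g_0=\frac{Z_N}{z}\qquad\text{and}\qquad g_1=\frac1z\sum_Fw_F\Delta_FZ_{N\setminus F},
\]
where $F$ ranges over packings.

\emph{Step 3: The mixtures are close.} Put $h^F=\Delta_FZ_{N\setminus F}/Z_N$. Then
\begin{equation}\label{chi}
\E_Q\frac{g_1^2}{g_0}=\sum_{F,F'}w_Fw_{F'}I(F,F'),\qquad I(F,F')=\E_Q\left[\Delta_F\frac{Z_{N\setminus F}}{z}\,h^{F'}\right],
\end{equation}
and $I$ is symmetric. For a bounded measurable function $h$ of $x$, define
\[
\|h\|=\inf\left\{\sum_{D\subset N}2^{|D|}\|h_D\|_\infty:\ h=\sum_{D\subset N}h_D,\ \ h_D\text{ depends only on }x_D\right\}.
\]
This norm is submultiplicative and lies between $\|h\|_\infty$ and $2^n\|h\|_\infty$. So it defines a Banach algebra with $\|1\|=1$. We have $\|f_p^0\|\le4^L$ and $\|\Delta_p\|\le4^L$. By (\ref{spread}), Lemma \ref{ratio} applies to the weights $w_pf_p^0$. Writing $|F'|$ for the number of paths in $F'$, we obtain
\[
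\|h^{F'}\|\le8^{L|F'|}.
\]

Fix $F'$ with $|F'|=j'$ and a decomposition $h^{F'}=\sum_Dh_D$. Let $|F|=j$. If $D$ misses an endpoint of some $p\in F$, then in the product $\Delta_FZ_{N\setminus F}h_D$ only the factor $\Delta_p$ depends on that coordinate. By (\ref{zero}), $h_D$ then contributes nothing to $I(F,F')$. Otherwise, it contributes at most $2^{Lj}\|h_D\|_\infty$ in absolute value.

The number of ways to choose $j$ disjoint pairs in $D$ is $\binom{|D|}{2j}(2j-1)!!\le2^{|D|}2^jj!$. By (\ref{spread}), the packings with these pairs of endpoints have total weight at most $(a/J)^j$. Summing over $D$ and taking the infimum over decompositions gives
\[
\sum_{|F|=j}w_F|I(F,F')|\le j!\left(\frac{2^{L+1}a}{J}\right)^j8^{Lj'}.
\]
Next, $\sum_{|F'|=j'}w_{F'}\le(aJ)^{j'}/j'!$. For $j'\le j\le n$, we have $j!/j'!\le n^{j-j'}$. Hence the terms of (\ref{chi}) with $|F|=j$ and $|F'|=j'$ sum in absolute value to at most
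\[
(2^{L+1}a)^j(8^La)^{j'}(n/J)^{j-j'}\le(8^La)^{j+j'}\le8^{-(j+j')},
\]
where we used $L\ge3$. By symmetry, the last bound also holds for $j'>j$. Thus $\E_Q[g_1^2/g_0]\le64/49$, and the total variation distance between the mixtures is at most $\frac12\sqrt{15/49}<1/3$.

\emph{Step 4: The long run variances are separated.} For a law drawn from either prior,
\[
\sigma_{LR}^2=1+\frac1n\sum_{p\in M}t_p,\qquad t_p=\Var\Big(\sum_{i\in p}X_i\Big)-|p|\in[-L,L],
\]
where $|p|$ is the number of vertices of $p$. Let $t_p^b$ be the mean of $t_p$ over the edge states under $\pi_b$. Two vertices at distance $\ell$ along $p$ have covariance $v\rho^\ell$ if all edges between them are active, and zero otherwise. Here $v=1$ in the binary case and $v=1/2$ in the Gaussian case. Only the two endpoints have a different mean covariance under the two priors. Hence, if $p$ has $\ell$ edges,
\[
t_p^1-t_p^0=2v\rho^\ell(2^{1-\ell}-2^{-\ell})\ge(\rho/2)^L .
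\]
Lemma \ref{ratio} with the scalar weights $w_p$ shows that $p\in M$ has probability at least $2^{-L}w_p$. Therefore,
\[
\E_{\pi_1}\sigma_{LR}^2-\E_{\pi_0}\sigma_{LR}^2\ge\frac{aJ}{n}\left(\frac\rho4\right)^L\ge\gamma .
\]

We now bound the prior variances. Given $M$, the variance of $\sum_{p\in M}t_p$ is at most $nL^2$. The moment generating function of $\sum_{p\in M}t_p^b$ is $z(\xi)/z$, where $z(\xi)$ is the partition function with weights $w_pe^{\xi t_p^b}$. For complex $\xi$ with $|\xi|\le1/L$, Lemma \ref{ratio} writes $z(\xi)$ as a product of $n$ analytic factors, each within $1/2$ of one. So $z(\xi)$ has an analytic logarithm bounded in modulus by $n$. Cauchy's estimate for its second derivative at zero gives $\Var(\sum_{p\in M}t_p^b)\le2nL^2$. Thus $\Var_{\pi_b}(\sigma_{LR}^2)\le3L^2/n$, and
\[
\pi_b\left\{|\sigma_{LR}^2-\E_{\pi_b}\sigma_{LR}^2|\ge\gamma/4\right\}\le\frac{48L^2}{n\gamma^2}\le\frac1{12}.
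\]

We finish with the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7). Given an estimator $\tilde\sigma^2$, decide between the priors by comparing it with the midpoint of the two prior means. By Step 3, one of the two error probabilities is at least $1/3$. Each is at most $1/12+\sup_{P\in\PP}P\{|\tilde\sigma^2-\sigma_{LR}^2|\ge\gamma/4\}$. Hence this supremum is at least $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exp}]
Write $d=d_n$ and $G=G_n$. A ball of radius $k$ has at most $(2d)^k$ vertices, so
\begin{equation}\label{klow}
k^*(G)\ge\lfloor\log n/\log(4d)\rfloor .
\end{equation}
In the other direction, we claim that for $\delta\in(0,1/8]$ and $\eta\in(0,1/4]$,
\begin{equation}\label{ball}
d^{k/8}>n/\eta^2\quad\text{implies}\quad b_G(k,\delta)\ge\left(\sqrt{1-2\delta-d^{-1/4}}-\eta\right)^2 .
\end{equation}
Let $|S|\le\delta n$, and let $A$ be the adjacency matrix of $G-S$. Its largest eigenvalue $\lambda$ is at least the average degree of $G-S$, and hence at least $(1-2\delta)d$. By interlacing, its other eigenvalues are at most $d^{3/4}$ in absolute value. Let $u\ge0$ be a unit eigenvector for $\lambda$, extended by zero to $N$. The spectral assumption on $G$ gives $\lambda\le d(\sum_iu_i)^2/n+d^{3/4}$.

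Let $D=\{i:u_i\ge\eta/\sqrt n\}$. Since $\sum_iu_i\le\eta\sqrt n+\sqrt{|D|}$, the share $|D|/n$ is at least the bound in (\ref{ball}). We also have $\lambda/d^{3/4}\ge\frac34d^{1/4}\ge d^{1/8}$. Hence, for $i,j\in D$,
\[
(A^k)_{ij}\ge\lambda^k\eta^2/n-d^{3k/4}>0 .
\]
So $D$ lies in a ball of radius $k$ in $G-S$, which proves (\ref{ball}).

(i) If $\log d/\log n\to0$, then $b^*=0$ by (\ref{klow}) and (\ref{equiv}). Otherwise, $d\ge n^a$ along a subsequence, for some $a>0$. Fix $k>8/a$ in (\ref{ball}), let $n\to\infty$ along the subsequence, and then let $\delta,\eta\to0$. This gives $b^*=1$.

(ii) For $\eta=1/4$, the bound in (\ref{ball}) exceeds $1/8$. Hence $k^*(G)<k$ whenever $k\ge3$ and $d^{k/8}>16n$. Together with (\ref{klow}) and $n>d$, this shows that $k^*(G)+1$ lies between two universal positive multiples of $\log n/\log d$. Now apply Theorem \ref{var} and Lemma \ref{member}.
\end{proof}

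\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., and J. H. Spencer (2016): \emph{The Probabilistic Method}, 4th ed. Wiley.

Bahadur, R. R., and L. J. Savage (1956): ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \emph{Annals of Mathematical Statistics}, 27.

Besag, J. (1974): ``Spatial Interaction and the Statistical Analysis of Lattice Systems,'' \emph{Journal of the Royal Statistical Society, Series B}, 36.

Bhattacharya, B. B., and S. Mukherjee (2018): ``Inference in Ising Models,'' \emph{Bernoulli}, 24.

Blume, L. E. (1993): ``The Statistical Mechanics of Strategic Interaction,'' \emph{Games and Economic Behavior}, 5.

Brillinger, D. R. (1975): \emph{Time Series: Data Analysis and Theory}. Holt, Rinehart and Winston.

Broder, A. Z., A. M. Frieze, and E. Upfal (1999): ``Static and Dynamic Path Selection on Expander Graphs: A Random Walk Approach,'' \emph{Random Structures and Algorithms}, 14.

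Chatterjee, S. (2007): ``Estimation in Spin Glasses: A First Step,'' \emph{Annals of Statistics}, 35.

Chen, X., W. Feng, H. Guo, X. Zhang, and Z. Zou (2024): ``Deterministic Counting from Coupling Independence,'' arXiv:2410.23225.

Chen, X., and X. Zhang (2023): ``A Near-Linear Time Sampler for the Ising Model with External Field,'' \emph{Proceedings of SODA}.

Dagan, Y., C. Daskalakis, N. Dikkala, and A. V. Kandiros (2021): ``Learning Ising Models from One or Multiple Samples,'' \emph{Proceedings of STOC}.

Dobrushin, R. L. (1970): ``Prescribing a System of Random Variables by Conditional Distributions,'' \emph{Theory of Probability and Its Applications}, 15.

Dobrushin, R. L. (1996): ``Estimates of Semi-Invariants for the Ising Model at Low Temperatures,'' \emph{American Mathematical Society Translations, Series 2}, 177.

Ibragimov, R., and U. K. M\"uller (2010): ``$t$-Statistic Based Correlation and Heterogeneity Robust Inference,'' \emph{Journal of Business and Economic Statistics}, 28.

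Kojevnikov, D., V. Marmer, and K. Song (2021): ``Limit Theorems for Network Dependent Random Variables,'' \emph{Journal of Econometrics}, 222.

Kojevnikov, D., and K. Song (2023): ``Some Impossibility Results for Inference with Cluster Dependence with Large Clusters,'' \emph{Journal of Econometrics}, 237; arXiv:2109.03971.

Leung, M. P. (2023): ``Network Cluster-Robust Inference,'' \emph{Econometrica}, 91.

Lipton, R. J., and R. E. Tarjan (1980): ``Applications of a Planar Separator Theorem,'' \emph{SIAM Journal on Computing}, 9.

Lubotzky, A., R. Phillips, and P. Sarnak (1988): ``Ramanujan Graphs,'' \emph{Combinatorica}, 8.

Ne\v{s}et\v{r}il, J., and P. Ossona de Mendez (2016): ``Modeling Limits in Hereditary Classes: Reduction and Application to Trees,'' \emph{Electronic Journal of Combinatorics}, 23.

Park, Y., and J. Kwon (2026): ``Minimax Testing and Estimation of Weighted Covariance on Dependency Graphs with Unknown Means,'' arXiv:2611.36490.

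Petrov, V. V. (1975): \emph{Sums of Independent Random Variables}. Springer.

P\"otscher, B. M. (2002): ``Lower Risk Bounds and Properties of Confidence Sets for Ill-Posed Estimation Problems with Applications to Spectral Density and Persistence Estimation, Unit Roots, and Estimation of Long Memory Parameters,'' \emph{Econometrica}, 70.

Tchetgen Tchetgen, E. J., I. R. Fulcher, and I. Shpitser (2021): ``Auto-G-Computation of Causal Effects on a Network,'' \emph{Journal of the American Statistical Association}, 116.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}. Springer.

Valiant, L. G., and G. J. Brebner (1981): ``Universal Schemes for Parallel Communication,'' \emph{Proceedings of STOC}.

Yap, L. (2026): ``Variance Estimation with Dependence and Heterogeneous Means,'' arXiv:2603.11497.

\endgroup
\end{document}
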